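# Burer–Monteiro ADMM: A Sharp Penalty Threshold and Convergence to the Global Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilinear Burer–Monteiro ADMM of Chen and Goulart for diagonally constrained SDPs with cost matrix $C$. They proved convergence to a critical point for penalties $\rho\ge10\|C\|_\infty$. We prove convergence from every start whenever $\rho>(2+\sqrt2)\|C\|$, where $\|C\|$ is the spectral norm, and we show that the constant $2+\sqrt2$ cannot be lowered. From a random start the limit is almost surely second-order critical, without negative-curvature steps. This holds in the whole new range if $C$ is nonsingular, and for every $C$ under the original penalty and initialization. For almost every $C$ and rank $r(r+1)/2>n$, the algorithm then converges linearly to a global optimum of the SDP with probability one. The first-order result extends to block-diagonal constraints without a proximal term.

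## 1 Introduction

### 1.1 Related Work

Semidefinite programs (SDPs) with unit diagonal arise in max-cut [GW95], synchronization and community detection [MMMO17]. The Burer–Monteiro method [BM03] replaces their $n\times n$ variable by an $n\times r$ factor. The factored problem is nonconvex, but its second-order critical points are nearly optimal at every rank [MMMO17]. For almost every cost they are optimal once $r(r+1)/2>n$ [BVB20].

The closest work to ours is that of Chen and Goulart [CG23], who apply the alternating direction method of multipliers (ADMM) to a bilinear splitting of the factored problem. Their Theorems 1 and 2 give convergence to a critical point when $\rho\ge\max\{10\|C\|_\infty,2\|C\|\}=10\|C\|_\infty$. They observe global optimality numerically. To prove a second-order guarantee they add negative-curvature steps, and for block-diagonal constraints they add a proximal term. Han et al. [HLL+24] analyse a different low-rank ADMM under a constraint qualification. The general theory of nonconvex ADMM gives first-order convergence for large penalties [WYZ19, LYCM26], with tight thresholds for separable objectives [TP20].

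Random initialization lets many first-order methods avoid strict saddles [LPP+19]. This includes gradient and Bregman versions of ADMM with smooth blocks [HLR18, LZL26]. For the heavy-ball method, O'Neill and Wright [OW19] randomize both initial iterates. They point out that the usual start lies in a null set, where the standard argument does not apply. The initialization of [CG23] has the same difficulty.

For our problem, the Mixing method with a step size below $1/\|C\|_\infty$ reaches the global optimum almost surely for generic costs and $r>\sqrt{2n}$ [WCK17]. Local linear rates for coordinate methods appear in [WCK17, EOPV22], and quadratic growth at optimal factors is characterized in [Din26]. To our knowledge, neither a spectral penalty condition nor a global optimality guarantee was known for the plain ADMM of [CG23].

### 1.2 Our Contribution

1. In Section 3 we prove convergence from every start for $\rho>(2+\sqrt2)\|C\|$, even if the normalization step meets a zero row. This lowers the penalty of [CG23] by a factor of at least $2.9\,\|C\|_\infty/\|C\|$, which is $2.9\sqrt n$ for a symmetric Hadamard matrix.
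2. In Section 4 we show that $2+\sqrt2$ is optimal, also for the initialization of [CG23].
3. In Section 5 we prove almost sure convergence to a second-order critical point.
4. In Section 6 we prove that every run converges linearly for almost every cost, and we deduce global optimality.
5. In Section 7 we treat block-diagonal constraints and correct the parameter condition in [CG23, Theorem 4].

### 1.3 Notation and Preliminaries

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral (or Euclidean) norm, the Frobenius norm and the maximal absolute row sum. On the space $\mathbb S^n$ of symmetric matrices, $\|C\|\le\|C\|_\infty$. The $i$-th row of $x\in\mathbb R^{n\times r}$ is $x_i$. The manifold
$$\mathcal M=\{x\in\mathbb R^{n\times r}:\|x_i\|=1\text{ for all }i\}$$
has dimension $N=n(r-1)$. The orthogonal projection $P_x$ onto $T_x\mathcal M$ acts row by row, so it commutes with diagonal matrices.

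For $f(x)=\langle C,xx^\top\rangle$ and $S(x)=C-\operatorname{Diag}(\operatorname{diag}(Cxx^\top))$ we have [BVB20]
$$\operatorname{grad}f(x)=2P_xCx=2S(x)x,\qquad \operatorname{Hess}f(x)[u]=2P_xS(x)u.$$
A point is *critical* if the gradient vanishes, and *second-order critical* if the Hessian is also positive semidefinite.

## 2 ADMM Algorithm & Two-Step Recursion

The SDP is
$$\mathrm{SDP}(C)=\min\{\langle C,X\rangle: X_{ii}=1\text{ for all }i,\ X\succeq0\},\tag{1}$$
and its factored form is $\min_{x\in\mathcal M}f(x)$. Chen and Goulart introduce a copy $\sigma$ of $x$ and the augmented Lagrangian
$$L_\rho(x,\sigma,y)=\langle C,x\sigma^\top\rangle+\langle y,x-\sigma\rangle+\tfrac\rho2\|x-\sigma\|_F^2,\qquad x\in\mathcal M,\ \rho>0.$$
Our $x$ is their $\tilde\sigma$. Since $\|x\|_F^2=n$ on $\mathcal M$, ADMM takes the following form.

**Algorithm 1 (ADMM-BM [CG23]).** Given $\sigma^0,y^0\in\mathbb R^{n\times r}$, repeat for $k=0,1,\dots$
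$$\begin{aligned}
\gamma^k&=\sigma^k-(y^k+C\sigma^k)/\rho,\\
x^{k+1}&\in\operatorname{argmax}_{x\in\mathcal M}\langle\gamma^k,x\rangle,\\
\sigma^{k+1}&=x^{k+1}+(y^k-Cx^{k+1})/\rho,\\
y^{k+1}&=y^k+\rho(x^{k+1}-\sigma^{k+1}).
\end{aligned}$$

The second step normalizes the rows of $\gamma^k$. If a row is zero, any unit vector may be chosen. In either case $\gamma^k=\Lambda_kx^{k+1}$, where $\Lambda_k=\operatorname{Diag}(\|\gamma_i^k\|)$. We call the initialization of [CG23], namely $\sigma^0=x^0\in\mathcal M$ and $y^0=Cx^0$, the *standard start*.

Put $\Delta^k=x^k-x^{k-1}$ and
$$A=C/\rho,\qquad G=I-2A,\qquad B=A-A^2,\qquad H=G-B.$$

**Lemma 1.** For $k\ge2$ we have $y^k=Cx^k$, $\sigma^k=x^k-A\Delta^k$, and
$$\Lambda_kx^{k+1}=\gamma^k=Gx^k-B\Delta^k=Hx^k+Bx^{k-1},\tag{2}$$
$$L_\rho(x^k,\sigma^k,y^k)=f(x^k)+\tfrac\rho2\|A\Delta^k\|_F^2.\tag{3}$$
For the standard start these identities hold for all $k\ge0$, with $x^{-1}=x^0$.

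*Proof.* The last two updates give $y^{k+1}=Cx^{k+1}$, as noted in [CG23]. Whenever $y^{k-1}=Cx^{k-1}$, the $\sigma$-update gives $\sigma^k=x^k-A\Delta^k$. Substitute both into $\gamma^k=(I-A)\sigma^k-y^k/\rho$ and into $L_\rho$. ∎

Thus Algorithm 1 is a generalized power method [JNRS10] with a matrix-valued momentum term.

## 3 Convergence of the Sequence

We call $\rho>0$ *admissible* if
$$\rho>\max\{(2+\sqrt2)\,\lambda_{\max}(C),\ -\sqrt2\,\lambda_{\min}(C)\}.\tag{4}$$
In particular, every $\rho>(2+\sqrt2)\|C\|$ is admissible. Condition (4) says that the spectrum of $A$ lies in $(-1/\sqrt2,\,1-1/\sqrt2)$. Equivalently,
$$G+2B=I-2A^2\succ0,\qquad G-2B=2(I-A)^2-I\succ0.\tag{5}$$
Let $\kappa>0$ be the smallest eigenvalue of the two matrices in (5). Both $G$ and $H$ are convex combinations of these matrices, so $G,H\succ0$.

**Theorem 1.** Let $\rho$ be admissible. Every run of Algorithm 1 satisfies $\sum_k\|\Delta^k\|_F<\infty$, and there is a critical point $\bar x$ of $f$ such that
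$$(x^k,\sigma^k,y^k)\to(\bar x,\bar x,C\bar x),\qquad L_\rho(x^k,\sigma^k,y^k)\to f(\bar x).$$
For the standard start, moreover,
$$\sum_{k\ge1}\|\operatorname{grad}f(x^k)\|_F^2\le\frac{32\rho}{\kappa}\big(f(x^0)-f(\bar x)\big).\tag{6}$$

For example, $\rho=4\|C\|$ gives $\kappa\ge1/8$.

In [CG23], the norm $\|C\|_\infty$ enters through a lower bound on every $\|\gamma_i^k\|$, which is used to show that $L_\rho$ decreases. We replace $L_\rho$ by an energy that decreases without such a bound. Part I proves the decrease, and Part II bounds the gradient.

### 3.1 Part I: Decrease of an energy

Adding a kinetic term to the objective is standard for inertial methods [OCBP14]. We weight this term by $G$:
$$E(x,x')=\tfrac2\rho f(x)+\tfrac12\langle x-x',G(x-x')\rangle,\qquad E_k=E(x^k,x^{k-1}).$$

**Lemma 2.** Whenever (2) holds,
$$E_k-E_{k+1}\ge\tfrac\kappa2\big(\|\Delta^{k+1}\|_F^2+\|\Delta^k\|_F^2\big).$$

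*Proof.* Write $u=\Delta^{k+1}$ and $v=\Delta^k$. The choice of $x^{k+1}$ gives $\langle\gamma^k,u\rangle\ge0$, that is, $\langle Gx^k,u\rangle\ge\langle Bv,u\rangle$. On $\mathcal M$ we have $\langle x,Gx\rangle=n-2f(x)/\rho$. Therefore
$$\tfrac2\rho\big(f(x^k)-f(x^{k+1})\big)=\langle u,Gu\rangle+2\langle Gx^k,u\rangle\ge\langle u,Gu\rangle+2\langle Bv,u\rangle.$$
It follows that
$$\begin{aligned}
E_k-E_{k+1}&\ge\tfrac12\langle u,Gu\rangle+\tfrac12\langle v,Gv\rangle+2\langle Bv,u\rangle\\
&=\tfrac14\langle u+v,(G+2B)(u+v)\rangle+\tfrac14\langle u-v,(G-2B)(u-v)\rangle.
\end{aligned}$$
The claim follows from (5) and the parallelogram law. ∎

### 3.2 Part II: Bound on the gradient

**Lemma 3.** Whenever (2) holds,
$$\|\operatorname{grad}f(x^{k+1})\|_F^2\le8\rho^2\big(\|\Delta^{k+1}\|_F^2+\|\Delta^k\|_F^2\big).$$

*Proof.* Let $P=P_{x^{k+1}}$. Then $Px^{k+1}=0$ and $P\gamma^k=0$, while $Gx^{k+1}=\gamma^k+G\Delta^{k+1}+B\Delta^k$. Hence
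$$\operatorname{grad}f(x^{k+1})=-\rho PGx^{k+1}=-\rho P(G\Delta^{k+1}+B\Delta^k).$$
By (5), $\|G\|\le1+\sqrt2$ and $\|B\|\le\|G\|/2$, so $\|G\|^2+\|B\|^2<8$. Apply the Cauchy–Schwarz inequality. ∎

### 3.3 Proof of Theorem 1

As in [CG23], we use [ABS13, Theorem 2.9]. It states that a sequence $(z^k)$ has finite length if there are a proper, lower semicontinuous, semi-algebraic function $h$ and constants $a,b>0$ such that:

- (C1) $h(z^{k+1})+a\|z^{k+1}-z^k\|^2\le h(z^k)$;
- (C2) some element of the limiting subdifferential $\partial h(z^{k+1})$ has norm at most $b\|z^{k+1}-z^k\|$;
- (C3) along a subsequence, $z^k\to\bar z$ and $h(z^k)\to h(\bar z)$.

Take $z^k=(x^k,x^{k-1})$ for $k\ge2$, and let $h$ be $E$ plus the indicator function of $\mathcal M^2$. Lemma 2 is (C1). The set $\partial h(z^{k+1})$ contains the Riemannian gradient of $E$,
$$\big(\tfrac2\rho\operatorname{grad}f(x^{k+1})+P_{x^{k+1}}G\Delta^{k+1},\ -P_{x^k}G\Delta^{k+1}\big),$$
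so Lemma 3 gives (C2). Compactness of $\mathcal M$ gives (C3).

Hence $(x^k)$ has finite length, and its limit $\bar x$ is critical by Lemma 3. The other limits follow from Lemma 1. For the standard start $E_0=2f(x^0)/\rho$, and summing Lemmas 2 and 3 over $k\ge0$ gives (6). ∎

**Remark 1.** Replacing $C$ by $C+sI$ changes the iterates, but it changes $f$ only by a constant. The admissible interval for the spectrum of $A$ has length one. So every $\rho>\lambda_{\max}(C)-\lambda_{\min}(C)$ is admissible for an open interval of shifts $s$. All but finitely many of these shifts make the cost nonsingular.

## 4 Sharpness of the Penalty Threshold

**Theorem 2.** Let $0<t<2+\sqrt2$ and $r\ge1$. There are $n$, a nonzero $C\in\mathbb S^n$ and a standard start for which the run with $\rho=t\|C\|$ has the following properties. No $\gamma^k$ has a zero row, the sequence $(x^k)_{k\ge1}$ has period exactly two, and $L_\rho(x^k,\sigma^k,y^k)-f(x^k)$ is a positive constant for $k\ge2$.

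The construction uses many weakly coupled rows to push one row into an oscillation, which that row then sustains alone.

*Proof.* Set $\rho=1$, so that $A=C$. Choose $a\in(1-1/\sqrt2,\,1/2]$ with $a<1/t$. Then $c=4a-2a^2-1>0$.

Split the indices into classes $I_1,I_2,I_3$ of sizes $1,m,m^2$. Let $A$ be the symmetric matrix with entry $a$ on $I_1\times I_1$, entries $1/m$ between $I_1$ and $I_2$, entries $1/m^2$ between $I_1\cup I_2$ and $I_3$, and zeros elsewhere. Its three off-diagonal blocks have norms $m^{-1/2}$, $m^{-1}$ and $m^{-1/2}$. Thus $\|A\|\le a+3m^{-1/2}<1/t$ for large $m$.

On vectors that are constant on each class, $A$ acts as
$$Q_m=\begin{pmatrix}a&1&1\\ 1/m&0&1\\ 1/m^2&1/m&0\end{pmatrix}\ \longrightarrow\ Q=\begin{pmatrix}a&1&1\\0&0&1\\0&0&0\end{pmatrix}\qquad(m\to\infty).$$
Start with all rows equal to one unit vector $e$. As long as no zero row occurs, the rows of $x^k$ in class $j$ equal $s_j^ke$, where $s^{-1}=s^0=(1,1,1)$ and, by (2),
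$$s^{k+1}=\operatorname{sign}g^k,\qquad g^k=(I-2Q_m)s^k-(Q_m-Q_m^2)(s^k-s^{k-1}).$$
With $Q$ in place of $Q_m$, the first four steps are as follows.

| $k$ | $g^k$ | $s^{k+1}$ |
|---|---|---|
| 0 | $(-3-2a,\,-1,\,1)$ | $(-1,-1,1)$ |
| 1 | $(1+2a-2a^2,\,-3,\,1)$ | $(1,-1,1)$ |
| 2 | $(-c,\,-3,\,1)$ | $(-1,-1,1)$ |
| 3 | $(c,\,-3,\,1)$ | $(1,-1,1)$ |

All twelve entries of the $g^k$ are nonzero, so $Q_m$ produces the same signs for large $m$. Since $(s^4,s^3)=(s^2,s^1)$, the run is periodic. For $k\ge2$ we have $\Delta^{k+1}=-\Delta^k$ and $\|A\Delta^k\|_F\ge2a$, so (3) gives the claim about $L_\rho$.

Finally, append one uncoupled index with diagonal entry $-1/t$. Its row never moves, and now $\|C\|=1/t$. ∎

## 5 Avoidance of Saddle Points

**Theorem 3.** Let $r\ge2$, and assume one of the following.

- **(a)** The penalty $\rho$ is admissible, $C$ is nonsingular, and $(\sigma^0,y^0)$ has a density on $(\mathbb R^{n\times r})^2$.
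- **(b)** The penalty satisfies $\rho\ge10\|C\|_\infty$, the start is standard, and $x^0$ has a density on $\mathcal M$.

Then $x^k$ converges almost surely to a second-order critical point of $f$.

Case (a) includes arbitrarily small Gaussian perturbations of the standard start. Case (b) uses exactly the penalty condition and the initialization of [CG23].

The iteration map need not be invertible, and at a limit point it may fail to be continuous. We therefore do not use the stable manifold theorem. Part I shows that perturbations of almost every run grow subexponentially. Part II shows that there are enough such perturbations to detect negative curvature.

We parametrize runs by $\zeta\in Z$. In case (a), $Z=\mathcal M^2$ and $\zeta=(x^2,x^1)$. In case (b), $Z=\mathcal M$ and $\zeta=x^0$. Call $\zeta$ *regular* if recursion (2) started from $\zeta$ never meets a zero row. The regular points form a Borel set, and each $x^k$ is a smooth function of $\zeta$ near a regular point. For $\xi\in T_\zeta Z$, the derivatives $u^k=Dx^k(\zeta)[\xi]$ satisfy
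$$\Lambda_ku^{k+1}=P_{x^{k+1}}(Hu^k+Bu^{k-1}).\tag{7}$$
Let $W_k=\{(u^{k+1},u^k):\xi\in T_\zeta Z\}$.

### 5.1 Part I: Subexponential growth of perturbations

By Theorem 1 and (2), every run converges to a point of the compact set
$$\Gamma=\{\bar x\in\mathcal M: G\bar x=\bar\Lambda\bar x\text{ for a diagonal }\bar\Lambda\succeq0\},$$
and $\Lambda_k\to\bar\Lambda$. For $\bar x\in\Gamma$, write $T=T_{\bar x}\mathcal M$ and $P=P_{\bar x}$, and define
$$R(z)=P(z^2\bar\Lambda-zH-B)|_T.$$
This operator is symmetric for real $z$. Since $\bar\Lambda-G=2S(\bar x)/\rho$,
$$R(1)=\operatorname{Hess}f(\bar x)/\rho.\tag{8}$$
Because $H\succ0$, we have $R(z)\succ0$ for all sufficiently negative $z$. Hence $\det R$ is a nonzero polynomial.

The next lemma uses weighted sequence spaces, as in Irwin's proof of the pseudostable manifold theorem [Irw80]. It allows $\bar\Lambda$ to be singular.

**Lemma 4.** For $\bar x\in\Gamma$ and $\theta>1$ there are $\delta,K>0$ with the following property. If sequences $(x^k)_{k\ge0}$ and $(\hat x^k)_{k\ge0}$ in $\mathcal M$ satisfy (2) for $k\ge1$ and stay within distance $\delta$ of $\bar x$, then
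$$\|x^k-\hat x^k\|_F\le K\theta^k\big(\|x^0-\hat x^0\|_F+\|x^1-\hat x^1\|_F\big)\qquad(k\ge0).$$

*Proof.* The constants $c_j$ below do not depend on $\delta\le1/2$ or on the sequences. Let $\eta^k=x^k-\hat x^k$ and $v^k=P\eta^k$. Since $\eta_i^k\perp x_i^k+\hat x_i^k$, we have $\|\eta^k-v^k\|_F\le\delta\|\eta^k\|_F$. In particular, $\|\eta^k\|_F\le2\|v^k\|_F$.

Subtracting the two recursions gives
$$\Lambda_k\eta^{k+1}+(\Lambda_k-\hat\Lambda_k)\hat x^{k+1}=H\eta^k+B\eta^{k-1}.$$
The reverse triangle inequality, applied to each row, gives $\|\Lambda_k-\bar\Lambda\|\le c_1\delta$ and $\|\Lambda_k-\hat\Lambda_k\|\le\|H\eta^k+B\eta^{k-1}\|_F$. Also $\|P\hat x^{k+1}\|_F\le\delta$. Projecting onto $T$, we obtain for $k\ge1$
$$P(\bar\Lambda v^{k+1}-Hv^k-Bv^{k-1})=e^k,\qquad\|e^k\|_F\le c_2\delta\sum_{j=k-1}^{k+1}\|v^j\|_F.\tag{9}$$

Fix $\tau\in(1,\theta]$ such that $\det R$ has no zero on the circle $|z|=\tau$. The sequence $(v^k)$ is bounded, so $|v|_\tau^2=\sum_{k\ge0}\tau^{-2k}\|v^k\|_F^2$ is finite. Let $V(z)=\sum_{k\ge0}v^kz^{-k}$. Multiplying (9) by $z^{1-k}$ and summing gives
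$$R(z)V(z)=\bar\Lambda(z^2v^0+zv^1)-zPHv^0+\sum_{k\ge1}e^kz^{1-k}.$$
The inverse $R(z)^{-1}$ is bounded on the circle. By Parseval's identity,
$$|v|_\tau\le c_3\big(\|v^0\|_F+\|v^1\|_F\big)+c_4\delta\,|v|_\tau.$$
Choose $\delta$ with $c_4\delta\le1/2$, and use $\|\eta^k\|_F\le2\tau^k|v|_\tau$. ∎

**Lemma 5.** Almost every regular $\zeta$ has the following property. For every $\theta>1$ there are $k_0$ and $K$ such that, for all $\xi\in T_\zeta Z$,
$$\|u^{k+j}\|_F\le K\theta^j\big(\|u^k\|_F+\|u^{k+1}\|_F\big)\qquad(k\ge k_0,\ j\ge0).\tag{10}$$

*Proof.* It suffices to treat each $\theta=1+1/m$, $m\in\mathbb N$, separately. Cover $\Gamma$ by finitely many open balls from Lemma 4. For such a ball $U$ and an integer $k_0\ge2$, let $Z'$ be the Borel set of regular $\zeta$ with $x^k\in U$ for all $k\ge k_0$. These countably many sets cover the regular points. By Lebesgue's density theorem, it suffices to consider a point $\zeta\in Z'$ that is a density point of $Z'$.

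In a chart at $\zeta$, every $\xi$ is a limit of quotients $(\zeta_l-\zeta)/t_l$ with $\zeta_l\in Z'$ and $t_l\downarrow0$. Apply Lemma 4 to the runs of $\zeta_l$ and $\zeta$ from time $k$ onwards. Dividing by $t_l$ and letting $l\to\infty$ gives (10). ∎

### 5.2 Part II: Dimension of the space of perturbations

**Lemma 6.** In case (a), $\zeta$ has a density on $Z$. Almost every $\zeta$ is regular and satisfies $\dim W_k=2N$ for all $k\ge1$.

*Proof.* The matrix $I-A$ is invertible, and
$$\gamma^0=(I-A)\sigma^0-y^0/\rho,\qquad\gamma^1=Hx^1+(I-A)y^0/\rho.$$
So each map in the chain
$$(\sigma^0,y^0)\mapsto(\gamma^0,y^0)\mapsto(x^1,y^0)\mapsto(x^1,\gamma^1)\mapsto(x^1,x^2)$$
is a submersion outside a closed null set. Hence $\zeta$ has a density.

For $(x,x')\in\mathcal M^2$, let $\gamma=Hx+Bx'$ and let $x^+$ be its row normalization. Recursion (2) is the map $F(x,x')=(x^+,x)$. Since $B=A(I-A)$ is invertible, we can define the polynomial
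$$\phi(x,x')=\det\big[(B^{-1})_{ij}\langle x'_i,\gamma_j\rangle\big]_{i,j=1}^n.$$

Suppose that $\phi(x,x')\ne0$. Then $\gamma$ has no zero row, so $F$ is smooth near $(x,x')$. If $DF[u,u']=0$, then $u=0$ and $P_{x^+}Bu'=0$. Thus $u'=B^{-1}\operatorname{Diag}(b)\gamma$ for some $b\in\mathbb R^n$. The tangency conditions $\langle u'_i,x'_i\rangle=0$ form a homogeneous linear system in $b$ with determinant $\phi$. So $b=0$, and $F$ is a local diffeomorphism at $(x,x')$.

Next we show that $\phi$ is not identically zero on $\mathcal M^2$. Let $s$ maximize $s^\top Gs$ over $\{\pm1\}^n$. Comparing with single sign changes gives $s_i(Gs)_i\ge G_{ii}>0$. At $x=x'=se^\top$, with $e$ a unit vector,
$$\phi=\det(B^{-1})\prod_is_i(Gs)_i\ne0.$$

Since $r\ge2$, the analytic manifold $\mathcal M^2$ is connected, so $\{\phi=0\}$ is a null set. Preimages of null sets under local diffeomorphisms are null. By induction, almost every orbit of $F$ avoids $\{\phi=0\}$ forever, which proves the lemma. ∎

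**Lemma 7.** In case (b), every $\zeta$ is regular, and for all $k\ge0$
$$\|\Lambda_k-I\|\le0.23,\qquad\|u^{k+1}\|_F\ge\tfrac12\|u^k\|_F.$$
In particular, $\dim W_k=N$.

*Proof.* We have $\|A\|\le\|A\|_\infty\le0.1$ and $\|B\|\le\|B\|_\infty\le0.11$.

We first show by induction that $\max_i\|\Delta_i^k\|\le1/4$. This holds for $k=0$. If it holds at step $k$, then by (2)
$$\|\gamma_i^k-x_i^k\|\le0.2+0.11/4<0.23.$$
This gives $\gamma_i^k\ne0$ and the bound on $\Lambda_k$. It also shows that the angle between $x_i^k$ and $x_i^{k+1}$ has sine at most $0.23$ and cosine at least $0.97$. Hence $\|\Delta_i^{k+1}\|^2\le0.06<1/16$, which completes the induction.

Write $P_+=P_{x^{k+1}}$. Since $u^k$ is tangent at $x^k$, the angle bound gives
$$\|(I-P_+)u^k\|_F\le0.23\|u^k\|_F,\qquad\|P_+u^k\|_F\ge0.97\|u^k\|_F.$$

We now show by induction that $\|u^k-u^{k-1}\|_F\le\|u^k\|_F$. This holds for $k=0$ because $u^{-1}=u^0$. If it holds at step $k$, then (7) reads
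$$\Lambda_ku^{k+1}=P_+(u^k+g),\qquad g=-2Au^k-B(u^k-u^{k-1}),\qquad\|g\|_F\le0.31\|u^k\|_F.$$
Thus $1.23\|u^{k+1}\|_F\ge0.66\|u^k\|_F$, and so $\|u^k\|_F\le2\|u^{k+1}\|_F$. Moreover,
$$u^k-u^{k+1}=(I-P_+)u^k+\big[(\Lambda_k-I)u^{k+1}-P_+g\big].$$
The first term is normal at $x^{k+1}$ and the second is tangent. Therefore
$$\|u^k-u^{k+1}\|_F^2\le\big(0.46^2+(0.23+0.62)^2\big)\|u^{k+1}\|_F^2\le\|u^{k+1}\|_F^2.$$
This completes the induction. ∎

### 5.3 Proof of Theorem 3

Almost surely, $\zeta$ is regular and satisfies the conclusions of Lemma 5 and of Lemma 6 or 7. Fix such a $\zeta$, and let $\bar x$ be the limit of its run. Along a subsequence $k_l$, the spaces $W_{k_l}$ converge to a subspace $W\subseteq T\times T$. Its dimension is $2N$ in case (a) and $N$ in case (b).

Given $(w^1,w^0)\in W$, choose $\xi_l$ whose derivatives satisfy $(u_l^{k_l+1},u_l^{k_l})\to(w^1,w^0)$. By (10) and a diagonal argument, we may assume that $u_l^{k_l+j}\to w^j\in T$ for every $j$. Passing to the limit in (7) and (10) gives
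$$\bar\Lambda w^{j+1}=P(Hw^j+Bw^{j-1})\quad(j\ge1),\qquad\limsup_{j\to\infty}\|w^j\|_F^{1/j}\le1.\tag{11}$$

**Step 1: $\bar\Lambda\succ0$.** In case (b) this follows from Lemma 7. In case (a) we have $W=T\times T$, so we may take $w^0=0$ and any $w^1\in T$. Then (11) shows that $\bar\Lambda T\supseteq PHT=T$, where the equality holds because $H\succ0$.

The recursion in (11) is therefore given by a linear map $J:(w^j,w^{j-1})\mapsto(w^{j+1},w^j)$ on $T\times T$. Its characteristic polynomial is $\det R(z)/\det(\bar\Lambda|_T)$.

**Step 2: $J$ has spectral radius at most one.** In case (a) this is immediate from (11). In case (b) we have $\|A\|\le0.1$ and $0\prec\bar\Lambda\preceq1.23I$, so
$$R(\tfrac13)=P\big(\tfrac19\bar\Lambda-\tfrac13I+\tfrac23A^2\big)|_T\prec0,\qquad
R(-\tfrac13)=P\big(\tfrac19\bar\Lambda+\tfrac13I-2A+\tfrac43A^2\big)|_T\succ0.$$
Each of the $N$ ordered eigenvalues of $R(z)$ thus vanishes somewhere in $(-\frac13,\frac13)$. The order of a zero of $\det R$ is at least the nullity of $R$ there. So the generalized eigenspaces of $J$ with eigenvalues in this interval span a space $W^s$ of dimension at least $N$.

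Orbits of $J$ in $W^s$ decay as $o(2^{-j})$. By Lemma 7, orbits starting in $W$ satisfy $\|w^{j+1}\|_F\ge\frac12\|w^j\|_F$ for all $j\ge0$. Hence $W\cap W^s=\{0\}$, and so $W\oplus W^s=T\times T$. By (11), no orbit of $J$ grows exponentially, which proves the claim.

**Step 3: the Hessian is positive semidefinite.** Otherwise $\lambda_{\min}(R(1))<0$ by (8). By Step 1, $R(z)\succ0$ for large $z>0$. Then $R(z)$ is singular for some $z>1$; a similar sign-change argument is used in [HLR18, LZL26]. This $z$ is an eigenvalue of $J$, contrary to Step 2. ∎

## 6 Linear Convergence to the Global Optimum

**Theorem 4.** There is a null set $\mathcal N\subset\mathbb S^n$ with the following property. For $C\notin\mathcal N$, every $r$ and every admissible $\rho$, every run of Algorithm 1 satisfies $\|x^k-\bar x\|_F\le Kq^k$ for some $K>0$ and $q\in(0,1)$.

We first show that, for generic costs, the Hessian at every critical point is degenerate only along rotations. The dimension count is in the spirit of [BVB20].

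### 6.1 Nondegeneracy of generic costs

**Lemma 8.** For almost every $C$, every critical point $\bar x$, for every $r$, satisfies
$$\ker\operatorname{Hess}f(\bar x)=\{\bar x\Omega:\Omega^\top=-\Omega\}.$$

*Proof.* Let $\mathcal X_p$ be the set of feasible matrices of (1) with rank $p$. The positive semidefinite matrices of rank $p$ form a manifold of dimension $np-\binom p2$. The diagonal map is a submersion on this manifold, as the scalings $X\mapsto DXD$ with $D$ diagonal show. So $\mathcal X_p$ is a submanifold of $\mathbb S^n$ of dimension $np-\binom p2-n$.

Almost every $C$ has the following two properties for all $1\le p\le n$.

1. The function $\langle C,\cdot\rangle$ has only nondegenerate critical points on $\mathcal X_p$.
2. If $X\in\mathcal X_p$, $SX=0$ and $C-S$ is diagonal, then $\ker S=\operatorname{range}X$.

Property 1 holds because almost every linear function is Morse on a given submanifold [GP74, §1.7]. Property 2 is automatic for $p=n$. If it fails for some $p<n$, then $C=S+D$, where $D$ is diagonal and $S$ is a singular symmetric operator on $\ker X$, extended by zero. The triples $(X,S,D)$ of this kind form a semi-algebraic set of dimension at most
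$$\Big[np-\tbinom p2-n\Big]+\Big[\tbinom{n-p+1}2-1\Big]+n=\tbinom{n+1}2-1.$$
So the corresponding costs form a null set.

Now let $\bar x$ be critical with rank $p$, and let $S=S(\bar x)$. After a rotation, $\bar x=[Y,0]$ with $Y\in\mathbb R^{n\times p}$. A tangent vector has the form $[u_1,u_2]$, where $u_1$ is tangent at $Y$ and $u_2$ is arbitrary. The Hessian form is $2\langle u_1,Su_1\rangle+2\langle u_2,Su_2\rangle$.

The first term is the pullback of the Hessian of $\langle C,\cdot\rangle$ on $\mathcal X_p$ under the submersion $Y\mapsto YY^\top$. By property 1, its kernel is the kernel of the differential of this map, which is $\{Y\Omega_1:\Omega_1^\top=-\Omega_1\}$. By property 2, the second term has kernel $\{Y\Omega_2:\Omega_2\in\mathbb R^{p\times(r-p)}\}$. Together these give the stated space. ∎

### 6.2 Proof of Theorem 4

Let $\mathcal N$ be the exceptional set of Lemma 8, and let $\bar x$ be the limit of a run. The orbit $\mathcal O=\{\bar xO:O^\top O=I\}$ is a compact submanifold of critical points, and $f$ is constant on it. Each $x\in\mathcal M$ near $\mathcal O$ can be written as $\exp_{\hat x}(v)$, with $\hat x\in\mathcal O$ and a small $v$ orthogonal to $\mathcal O$.

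By Taylor expansion and Lemma 8, there are $c_1,c_2>0$ with $|f(x)-f(\bar x)|\le c_1\|v\|_F^2$ and $\|\operatorname{grad}f(x)\|_F\ge c_2\|v\|_F$. Hence, near $\bar x$,
$$|f(x)-f(\bar x)|\le c_3\|\operatorname{grad}f(x)\|_F^2.$$

Put $\varepsilon_k=E_k-2f(\bar x)/\rho\ge0$. For large $k$, this inequality and Lemmas 3 and 2 give
$$\varepsilon_{k+1}\le c_4\big(\|\Delta^{k+1}\|_F^2+\|\Delta^k\|_F^2\big)\le\tfrac{2c_4}\kappa(\varepsilon_k-\varepsilon_{k+1}).$$
So $\varepsilon_k$ decays geometrically. Since $\|\Delta^k\|_F^2\le2\varepsilon_k/\kappa$, so does $\|x^k-\bar x\|_F$. ∎

### 6.3 Global optimality

We use three known facts about a second-order critical point $x$ with $r\ge2$.

- For every $C$ it satisfies [MMMO17]
$$f(x)\le\mathrm{SDP}(C)-\frac{\mathrm{SDP}(C)+\mathrm{SDP}(-C)}{r-1}.\tag{12}$$
- If $r>n/2$, then $xx^\top$ solves (1) for every $C$ [BVB20, Corollary 5.11].
- If $r(r+1)/2>n$, then outside a null set of costs every such $xx^\top$ solves (1) [BVB20, Corollary 5.9].

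Combining these facts with Theorems 3 and 4 gives the following.

**Corollary 1.** Under either hypothesis of Theorem 3, the limit $\bar x$ of Algorithm 1 almost surely satisfies (12), and $\bar x\bar x^\top$ almost surely solves (1) if $r>n/2$. If $r(r+1)/2>n$, then for almost every $C$ the matrices $x^k(x^k)^\top$ almost surely converge linearly to a solution of (1).

The last condition holds for the rank $r=\lceil\sqrt{2n}\rceil$ used in [CG23]. Their Theorem 3 obtains (12), up to a tolerance, by adding negative-curvature steps. Corollary 1 shows that the limit satisfies it without those steps.

## 7 Extension to Block-Diagonal Constraints

Now require the $d\times d$ diagonal blocks of $X$ to equal $I_d$. For $r\ge d$, the feasible factors form a product of Stiefel manifolds, which we again call $\mathcal M$. The proximal variant of [CG23] adds $\frac\mu2\|x-x^k\|_F^2$ to the $x$-subproblem. This adds $\nu x^k$ to $\gamma^k$, where $\nu=\mu/\rho$.

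**Theorem 5.** Let $\rho>0$ and $\mu\ge0$ satisfy
$$\rho+\mu>\max\{2\lambda^2/\rho,\ 4\lambda-2\lambda^2/\rho\}\quad\text{for every eigenvalue }\lambda\text{ of }C.\tag{13}$$
Then every run has finite length and converges to a critical point of $f$ on $\mathcal M$. In particular, this holds with $\mu=0$ for every admissible $\rho$.

*Proof.* Replace $G$ by $(1+\nu)I-2A$. As in Lemma 1, $\gamma^k=Gx^k-B\Delta^k$ for $k\ge2$. Condition (13) says exactly that $G\pm2B\succ0$.

The set $\mathcal M$ is a compact algebraic submanifold on which $\|x\|_F^2=n$. So $\langle x,Gx\rangle+2f(x)/\rho$ is constant on $\mathcal M$, and $P_xx=0$. Since $x^{k+1}$ maximizes $\langle\gamma^k,\cdot\rangle$, we have $\langle\gamma^k,\Delta^{k+1}\rangle\ge0$ and $P_{x^{k+1}}\gamma^k=0$. These are the only properties used in Lemmas 2 and 3, once the constant $8$ is replaced by $\|G\|^2+\|B\|^2$. The argument of Section 3.3 now applies. ∎

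Condition (13) holds for $\rho=\mu>\|C\|$. The choice $\rho=\mu=\|C\|$ in the synchronization experiments of [CG23] is the endpoint of this range.

**Remark 2.** Theorem 4 of [CG23] states convergence under the condition $\mu>\|C\|^2/\rho$. Its proof establishes a decrease with coefficient $\mu/2$ and then uses $\mu$, and the stated condition is not sufficient. To see this, take the three-class matrix of Section 4 with $a=1/2$, $\rho=1$ and $\mu=0.3$. Then $\mu>\|C\|^2/\rho$ for large $m$. Adding $0.3s^k$ to $g^k$ changes no sign in the table, so the run has period two. The corrected condition $\mu>2\|C\|^2/\rho$ implies (13), because $1+2a^2\ge4a-2a^2$ for all real $a$.

## 8 Conclusion & Future Work

The bilinear Burer–Monteiro ADMM converges for every cost and every start when $\rho>(2+\sqrt2)\|C\|$, and no smaller constant suffices. For generic costs, rank $r(r+1)/2>n$ and a random start, it converges linearly to a solution of the SDP.

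Several questions remain open. We do not claim that the coefficient $\sqrt2$ in (4) is optimal. The cycle in Theorem 2 uses a special start, so almost every start may tolerate a smaller penalty. Theorem 3 does not cover the standard start when $\rho<10\|C\|_\infty$, nor block-diagonal constraints. Finally, the constants in Theorem 4 depend on the run, so the theorem gives no polynomial bound on the time to reach the optimum.

## References

- [ABS13] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137:91–129, 2013.
- [BM03] S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95:329–357, 2003.
- [BVB20] N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020. Numbering as in arXiv:1804.02008.
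- [CG23] Y. Chen, P. Goulart. Burer-Monteiro ADMM for large-scale SDPs. arXiv:2302.04016, 2023.
- [Din26] L. Ding. Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.
- [EOPV22] M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, N. D. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. *Math. Program.* 195, 2022.
- [GP74] V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- [GW95] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42:1115–1145, 1995.
- [HLL+24] Q. Han, C. Li, Z. Lin, C. Chen, Q. Deng, D. Ge, H. Liu, Y. Ye. A low-rank ADMM splitting approach for semidefinite programming. arXiv:2403.09133, 2024.
- [HLR18] M. Hong, J. D. Lee, M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. arXiv:1802.08941, 2018.
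- [Irw80] M. C. Irwin. A new proof of the pseudostable manifold theorem. *J. London Math. Soc.* (2) 21, 1980.
- [JNRS10] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.* 11, 2010.
- [LPP+19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
- [LYCM26] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
- [LZL26] S. Li, Z. Zhu, Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307, 2026.
- [MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- [OCBP14] P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* 7, 2014.
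- [OW19] M. O'Neill, S. J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* 176:403–427, 2019.
- [TP20] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.
- [WCK17] P.-W. Wang, W.-C. Chang, J. Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.
- [WYZ19] Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78:29–63, 2019.
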